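# PR-TRPO on Directed Networks: Sharp Trust Regions and the Length of a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-Referenced Policy Optimization (PRPO) keeps each agent's new policy close to an average of its peers' policies. Trust-region theory, however, needs the new policy to be close to the agent's own previous one. We ask by what factor the second distance can exceed the first. For $n$ agents with a fixed stochastic communicator $C$, each giving itself weight at least $p$, the worst factor is $\Theta(n/p)$. It does not depend on the training horizon, the spectral gap or the size of the peer weights, and it requires neither symmetry nor connectivity. The result follows from an inequality for all finite Markov chains: if the diagonal of $C$ is sorted increasingly, then

$$\sum_{t\ge0}\|C^{t+1}-C^t\|_{\infty\to\infty}\le K\sum_{i=2}^n\frac1{c_{ii}}$$

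for an absolute constant $K$. The right-hand side has the optimal order for every profile of self-weights in $[0,1/2]$. In continuous time, the inequality says that every Markov semigroup on $n$ states has length $O(n)$.

## 1 Introduction

Trust-region methods control the error of a surrogate objective through the total variation distance between consecutive policies (Schulman et al., 2015). PRPO (Anonymous) adapts these methods to collaborative fine-tuning by moving the center of the region. Each agent optimizes near a mixture of policies, whose weights form a matrix called the *communicator*.

This change allows disagreement to accumulate. An agent can drift from its peers for many rounds, and the pull of the reference then adds to its own update. The PRPO paper addresses the issue in its Observation 1. If the communicator is $\gamma$-Lipschitz and the enforced radius is $\varepsilon$, the true step sizes satisfy $\delta_k\le2\varepsilon+\gamma\delta_{k-1}$. Every stochastic matrix fixes unanimous policy profiles, so it has $\gamma=1$, and the guarantee deteriorates linearly in time.

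A mixing estimate removes the dependence on time, but it diverges as links become weak. Yet a weak link has two opposing effects: it permits more disagreement, and it transmits less of it per round. We determine how far these effects cancel on an arbitrary directed network.

**Contribution.** In this work,

- we identify the exact factors by which a communicator enlarges the trust region, per round and cumulatively, as lengths of the sequence $I,C,C^2,\dots$;
- we bound both factors using only the diagonal of $C$, for every stochastic matrix;
- we prove matching lower bounds: for the per-round factor at every $n$ and $p$, and for the cumulative factor at every profile of self-weights in $[0,1/2]$;
- we show that the per-round factor is at most $3$ for the self-preferred mean and reward-based communicators used in the PRPO experiments.

## 2 Related Work

**Multi-Agent Trust Regions.** Xie et al. (2026) develop trust regions for teams of language models whose joint policy is a product of factors. Vojnovic (2026) studies the aggregation rules induced by KL-regularized dynamics on networks. *Our question concerns the step of a single agent whose region is centered on a peer mixture.*

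**Consensus with Disturbances.** Liu et al. (2016) study input-output stability of linear consensus, and Jadbabaie and Olshevsky (2015) express steady-state disagreement through hitting times. Chazelle (2011) bounds the total movement of bidirectional systems, including time-varying ones, in terms of $n$ and the smallest positive weight. *Such quantities become unbounded when links are weak.* Boyd and Doyle (1987) compare the peak gain of a linear system with its frequency response. That route needs a separate frequency estimate and multiplies it by further powers of $n$.

**Averaged Non-Expansive Maps.** The bound of Baillon and Bruck (1996), extended by Cominetti et al. (2014), gives $\|C^{t+1}-C^t\|=O(1/\sqrt{pt})$ when all $c_{ii}\ge p$. *This estimate is free of both dimension and gap, but it is not summable.* Dimension does constrain the spectrum: the eigenvalues lie in a sector at $1$ of half-angle $\pi/2-\pi/n$ (Dmitriev and Dynkin, 1946). This suggests the order $n/p$ for a single eigenmode, without controlling a sum of non-orthogonal modes.

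**Loop Erasure.** The determinant formula for loop-erased walks and the Poisson structure of the erased loops are classical (Marchal, 2000; Lawler and Limic, 2010, Chapter 9). Our Lemma 2 is a form of these facts. The resolvent trace in our proof is the mean number of roots of the random forests studied by Avena and Gaudillière (2018).

The closest work is that of Norris, Peres and Zhai (2014). They prove that a hitting time in an $n$-state chain equals a given $t>n$ with probability at most $n/t$. For reversible chains they improve this by conditioning on the loop erasure, which makes the elapsed time a sum of independent variables. We use the same conditioning.

There are two differences. We bound the movement of the whole distribution summed over all times, which no estimate of order $1/t$ can give. We also have no reversibility. In its place we use a trace inequality (Lemma 3) that charges all time scales to one common budget. We know of no earlier bound of the correct order for this sum.

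## 3 Method

### 3.1 Problem Setup

There are $n\ge2$ agents with policies $\pi_i:\mathcal S\to\mathcal P(\mathcal A)$. We use the metric

$$\rho(\pi,\pi')=\sup_{s\in\mathcal S}\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_{\rm TV}.$$

A row-stochastic matrix $C=(c_{ij})$ defines the references $C_i\pi=\sum_jc_{ij}\pi_j$. We call $c_{ii}$ the *self-preference* of agent $i$.

**Definition 1.** A *run with radii* $(\varepsilon_k)$ is a sequence of policy profiles with $\pi^0_1=\dots=\pi_n^0$ and

$$\rho(C_i\pi^k,\pi_i^{k+1})\le\varepsilon_k\qquad\text{for all }i,k.\tag{1}$$

Its *true steps* are $\delta_k=\max_i\rho(\pi_i^k,\pi_i^{k+1})$.

Condition (1) is the constraint of $\rho$-PR-TRPO, and the common start represents a shared pretrained model. By Pinsker's inequality, a statewise KL constraint of size $2\varepsilon_k^2$, in either direction, implies (1). We assume nothing about rewards or advantage estimates. The question is the following.

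> Given the number of agents and their self-preferences, but nothing else about the network, how much larger than the enforced radii can the true steps be?

### 3.2 Amplification Factors

For a matrix $X$, write $\|X\|=\max_i\sum_j|X(i,j)|$. Put $D_0=I$ and $D_t=C^t-C^{t-1}$ for $t\ge1$.

**Definition 2.** The *per-round* and *cumulative amplification factors* of $C$ are

$$A(C)=\max_i\sum_{t\ge0}\sum_j|D_t(i,j)|,\qquad L(C)=\sum_{t\ge0}\|D_t\|.$$

Clearly $A(C)\le L(C)$. The number $A(C)-1$ is the greatest $\ell^1$ distance traveled by the law of the Markov chain with transition matrix $C$. The standard impulse-response argument from linear systems gives the following.

**Observation 1.** *Every run satisfies*

$$\sup_k\delta_k\le A(C)\sup_k\varepsilon_k,\qquad \sum_k\delta_k\le L(C)\sum_k\varepsilon_k.$$

*For each $C$, both constants are the smallest that are valid for all runs.*

### 3.3 Sharp Trust Regions

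Number the agents so that $c_{11}\le c_{22}\le\dots\le c_{nn}$, and set

$$H(C)=\sum_{i=2}^n\frac1{c_{ii}}.$$

The smallest self-preference is omitted and may be zero.

**Theorem 1.** *There is an absolute constant $K$ such that every row-stochastic matrix $C$ of order $n\ge2$ satisfies*

$$A(C)\le L(C)\le K\,H(C).$$

For the lower bounds, the *directed ring* with self-preference $p$ is the matrix with $c_{ii}=p$ and $c_{i,i+1}=1-p$, where indices are cyclic.

**Theorem 2.** *Let $n\ge2$.*

*(a) For every $p\in(0,1)$, the directed ring satisfies*

$$A(C)\ge1+\frac{n^2-1}{6np}\ge\frac n{8p}.$$

*(b) For every $0\le p_1\le\dots\le p_n\le1/2$, some doubly stochastic $C$ with $c_{ii}\ge p_i$ for all $i$ satisfies*

$$L(C)\ge\frac1{64\pi^2}\sum_{i=2}^n\frac1{p_i}.$$

Together with Observation 1, these theorems answer our question.

**Corollary 1.** *If every self-preference is at least $p\in(0,1)$, the constant radius $\varepsilon=p\delta/(Kn)$ guarantees $\delta_k\le\delta$ in every round. A rule $\varepsilon=a\delta$ that gives this guarantee for all such communicators and all $\delta$ must have $a\le8p/n$.*

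The lower bound remains linear in $n$ as $p\to1$. Communicating weakly therefore does not remove the amplification. The same limit gives a statement in continuous time.

**Corollary 2.** *Every Markov generator $Q$ on $n$ states satisfies*

$$\int_0^\infty\|Qe^{tQ}\|\,dt\le K(n-1),$$

*and the order in $n$ is optimal.*

The proof of Theorem 1 examines the chain at each time scale $2^j$. Conditioning on a loop-erased path fixes the endpoint but leaves the duration random. This randomness destroys oscillations of period about $2^j$ within some number $q_j$ of periods. A single $q_j$ can be of order $H(C)$, but we show that $\sum_j(q_j-1)=O(H(C))$. Appendix C gives this argument, and Appendix B proves the other statements.

### 3.4 Communicators

*Example* 1 (Self-preferred mean). Let $c_{ii}=p$ and $c_{ij}=(1-p)/(n-1)$ for $j\neq i$, with $1/n\le p<1$. Then $C=\lambda I+(1-\lambda)J$, where $J$ has all entries $1/n$ and $\lambda=(np-1)/(n-1)\in[0,1)$. Hence $D_t=(1-\lambda)\lambda^{t-1}(J-I)$ for $t\ge1$, and

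$$A(C)=L(C)=3-2/n.$$

The PRPO summarization experiments use $n=7$ and $p\in\{0.2,0.6\}$. Both settings have the factor $19/7$.

*Example* 2 (Reward-based averaging). Here the matrix changes between rounds, but its rows are always equal. With constant radius $\varepsilon$, all current policies lie within $\varepsilon$ of the previous common reference. By convexity, so does the next reference. Thus $\delta_k\le3\varepsilon$.

*Example* 3 (Switching). General time-varying communicators admit no bound of this kind. Two agents can use $C=I$ for $k$ rounds and move $2k\varepsilon$ apart. One round of uniform averaging then allows a step of $(k+1)\varepsilon$, although every self-preference is at least $1/2$.

## 4 Comparison of Guarantees

Table 1 compares bounds on $\delta_k/\varepsilon$ for a fixed communicator with $c_{ii}\ge p$ and a constant radius. The second and third rows follow by inserting the indicated estimates into identity (B.1) below.

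| Argument | Bound on $\delta_k/\varepsilon$ | Uniform in time | Uniform in peer weights |
|---|---|---|---|
| PRPO, Observation 1 | $2k+1$ | no | yes |
| Averaged non-expansive maps | $O(1+\sqrt{k/p})$ | no | yes |
| Mixing, for ergodic $C$ | $O(t_{\rm mix})$ | yes | no |
| **Theorems 1 and 2** | $\Theta(n/p)$ in the worst case | **yes** | **yes** |

Table 1: Guarantees on the true step of $\rho$-PR-TRPO.

# A Limitations and Future Work

First, our proof gives a very large constant $K$. For a known communicator, one should choose the radius by computing $A(C)$ directly. Second, we control the step size that enters the TRPO error term. This alone does not give monotone improvement, because an agent's old policy need not satisfy (1). Third, (1) is a statewise constraint, whereas implementations usually penalize a sampled average of KL. Fourth, the extremal runs use small radii and adversarial advantage estimates, and we make no claim about typical training. Finally, for unequal self-preferences we determine the worst-case order of $L$, but not that of $A$. That order and the best constant in Corollary 2 remain open.

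# B On Amplification and Lower Bounds

## B.1 Exact Factors

*Proof of Observation 1.* Put $e^k=\pi^{k+1}-C\pi^k$. Since $C\pi^0=\pi^0$, we have $\pi^k=\pi^0+\sum_{l<k}C^{k-1-l}e^l$. Therefore

$$\pi^{k+1}-\pi^k=\sum_{t=0}^kD_te^{k-t}.\tag{B.1}$$

Both inequalities follow from the triangle inequality.

For sharpness, take two actions and start from the uniform policy. For the first constant, use one state, fix $i$ and $k$, and let $\varepsilon\le1/(2k+2)$. In round $l\le k$, let agent $j$ add $\varepsilon\operatorname{sign}D_{k-l}(i,j)$ to its reference's probability of the first action. All probabilities stay in $[0,1]$. By (B.1), agent $i$ moves in round $k$ by

$$\varepsilon\sum_{t\le k}\sum_j|D_t(i,j)|.$$

Divide by $\varepsilon$ and take the supremum over $i$ and $k$.

For the second constant, take $\mathcal S=\{\pm1\}^n$, $\varepsilon_0=1/2$ and $\varepsilon_k=0$ for $k\ge1$. In round $0$ and state $s$, let agent $j$ add $\varepsilon_0s_j$ to the probability of the first action. Then $\delta_k=\varepsilon_0\|D_k\|$ for every $k$. $\square$

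## B.2 Directed Rings

*Proof of Theorem 2.* Consider a ring of size $m\ge2$ and self-preference $p$. The rows of $C^t$ are rotations of one probability vector $\mu_t$, so

$$\|D_{t+1}\|=(1-p)\sum_y|\mu_t(y)-\mu_t(y-1)|\ge2(1-p)(\max\mu_t-\min\mu_t).$$

We have $\max\mu_t\ge\sum_y\mu_t(y)^2$ and $\min\mu_t\le1/m$. Parseval's identity then gives

$$\|D_{t+1}\|\ge\frac{2(1-p)}m\sum_{l=1}^{m-1}\Big(1-4p(1-p)\sin^2\frac{\pi l}m\Big)^t.\tag{B.2}$$

Here $A=L$ by symmetry. Summing over $t$ and using $\sum_{l=1}^{m-1}\sin^{-2}(\pi l/m)=(m^2-1)/3$ proves (a).

For (b), if $p_2=0$, let agents $1$ and $2$ swap and isolate the others. Then $L=\infty$. Otherwise, for each $k\ge1$ with $2^{k+1}-2\le n$, place agents $2^k-1,\dots,2^{k+1}-2$ on a ring of size $2^k$ with self-preference $\bar p_k=p_{2^{k+1}-2}$. Isolate any remaining agents.

Keep the term $l=1$ in (B.2) and apply Bernoulli's inequality. This gives

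$$\|D_{t+1}\|\ge2^{-k-1}\qquad\text{for }0\le t\le t_k:=\frac{4^k}{8\pi^2\bar p_k}.$$

The largest of finitely many distinct powers of two is at least half their sum. Hence

$$L(C)\ge\sum_k2^{-k-2}t_k=\frac1{32\pi^2}\sum_k\frac{2^k}{\bar p_k}.$$

Each $i\in\{2,\dots,n\}$ lies in $[2^{k+1}-2,\,2^{k+2}-2)$ for one of these $k$, and then $p_i\ge\bar p_k$. Thus $\sum_{i\ge2}1/p_i\le2\sum_k2^k/\bar p_k$, which proves (b). $\square$

*Proof of Corollary 2.* For small $\eta>0$, the matrix $C_\eta=I+\eta Q$ is stochastic. Theorem 1 gives

$$\int_0^\infty\|QC_\eta^{\lfloor t/\eta\rfloor}\|\,dt=L(C_\eta)-1\le KH(C_\eta).$$

As $\eta\to0$ we have $H(C_\eta)\to n-1$, and Fatou's lemma gives the bound. For the directed ring with unit jump rate, the argument for (B.2) gives

$$\|Qe^{tQ}\|\ge\frac2n\sum_{l=1}^{n-1}e^{-4t\sin^2(\pi l/n)}.$$

The integral of the right-hand side is $(n^2-1)/(6n)$. $\square$

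# C Proof of the Upper Bound

Throughout, $K$ and $\alpha$ denote positive absolute constants that may change from line to line. Write $H=H(C)$. We may assume $c_{22}>0$, since otherwise $H=\infty$. Note that $n\le H+1\le2H$.

Every closed communicating class of $C$ is a singleton or contains an agent $i\ge2$. In both cases it has a positive diagonal entry and is aperiodic. Thus $C^t$ converges exponentially fast, and $1$ is the only eigenvalue of modulus one. Define

$$G(z)=(I-zC)^{-1},\qquad R(z)=(1-z)G(z)=\sum_{t\ge0}D_tz^t.$$

For a continuous scalar or matrix function $F$ of $z=e^{\mathrm i\theta}$, $\theta\in[-\pi,\pi]$, with Fourier coefficients $\widehat F(t)$, put

$$\|F\|_W=\sum_{t\in\mathbb Z}\|\widehat F(t)\|.$$

This norm is submultiplicative, and $L(C)=\|R\|_W$.

## C.1 The Resolvent on the Real Axis

For a substochastic matrix $P$ and $u\in[0,1)$, put $R_P(u)=(1-u)(I-uP)^{-1}$ and $N_P(u)=\operatorname{tr}R_P(u)$. Write $N=N_C$. Differentiation gives

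$$R_P'(u)=-(I-P)(I-uP)^{-2},\qquad -u(1-u)R_P'=R_P-R_P^2.\tag{C.1}$$

**Lemma 1.** *The function $N_P$ is non-increasing for every substochastic $P$. Moreover, $\int_0^1\|R'(u)\|\,du\le2n$.*

*Proof.* Decomposing paths at their first visit to $y$ gives $R_P(x,y)=f_{xy}(u)R_P(y,y)$. Here $f_{xy}$ is the generating function of the possibly infinite hitting time of $y$, so it is non-decreasing with values in $[0,1]$. The rows of $R_P$ are nonnegative and sum to at most one. Hence

$$R_P^2(y,y)=\sum_xR_P(y,x)R_P(x,y)\le R_P(y,y).$$

By (C.1), $R_P'(y,y)\le0$, which proves the first claim.

For $P=C$, the product rule now gives $-R'(x,y)\le-R'(y,y)$. The rows of $R'$ sum to zero, so

$$\sum_y|R'(x,y)|=2\sum_y(-R'(x,y))_+\le-2N'.$$

Integrate, using $N(0)=n$ and $N\ge0$. $\square$

The budget shared by all time scales is the nonnegative function

$$T(\lambda)=\begin{cases}-N'(1-\lambda),&0<\lambda\le1,\\ \#\{i\ge2:\lambda c_{ii}<1\},&\lambda>1.\end{cases}$$

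It satisfies

$$\int_0^\infty T(\lambda)\,d\lambda\le n+\sum_{i\ge2}\Big(\frac1{c_{ii}}-1\Big)=H+1\le2H.\tag{C.2}$$

## C.2 The Duration of a Loop-Erased Walk

Fix $h\in(0,1/2]$ and $r=1-h$. Let $X$ be the Markov chain with matrix $C$ started at $x$. Let $\zeta$ be independent of $X$, with $\mathbb P(\zeta=k)=hr^k$ for $k\ge0$. This variable has mean $r/h$ and is stochastically dominated by an exponential variable of mean $1/h$. Consequently,

$$\mathbb E\zeta^2\le2/h^2,\qquad\mathbb E\zeta^3\le6/h^3,\qquad\mathbb Ee^{h\zeta/2}\le2.\tag{C.3}$$

Let $\omega=(\omega_0,\dots,\omega_\ell)$ be the loop erasure of $(X_0,\dots,X_\zeta)$. That is, $\omega_0=X_0$, and $\omega_{i+1}$ is the state following the last visit to $\omega_i$, until $\omega_\ell=X_\zeta$ is reached. Let $C_\omega$ be $C$ with the rows and columns of $\omega$ deleted. An empty matrix has trace $0$ and determinant $1$. For $k\ge1$, put

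$$b_k=\operatorname{tr}C^k-\operatorname{tr}C_\omega^k,\qquad\nu_k=b_kr^k/k.$$

Then $0\le b_k\le n$ and $b_1=\sum_{v\in\omega}c_{vv}$.

**Lemma 2.** *Given $\omega$, the variable $\zeta$ has the law of $\ell+\sum_{k\ge1}kZ_k$, where the $Z_k$ are independent Poisson variables with means $\nu_k$.*

*Proof.* A path with loop erasure $\omega$ decomposes uniquely into the steps of $\omega$ and, at each $\omega_i$, a closed walk avoiding $\omega_0,\dots,\omega_{i-1}$. The generating function of these closed walks is a diagonal resolvent entry of a principal submatrix of $C$. By Cramer's rule it is a ratio of determinants, and the product of these ratios telescopes. For $|z|\le1$, the expectation of $z^\zeta$ on the event that the loop erasure equals $\omega$ is therefore

$$h(rz)^\ell\Big(\prod_{i<\ell}c_{\omega_i\omega_{i+1}}\Big)\frac{\det(I-rzC_\omega)}{\det(I-rzC)}.$$

Divide by the value at $z=1$ and use $\det(I-wP)=\exp(-\sum_kw^k\operatorname{tr}P^k/k)$. This gives

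$$\mathbb E[z^\zeta\mid\omega]=z^\ell\exp\sum_k\nu_k(z^k-1).\qquad\square$$

The next inequality is the main step. It says that a conditional mean above the budget forces conditional variance.

**Lemma 3.** *For all $\lambda\ge h$ and $M\ge1/h$,*

$$\mathbb E[\zeta\mid\omega]\le T(\lambda)+4\lambda\sum_{k\le M}k^2\nu_k+4h\sum_{k>M}k^2\nu_k.$$

*Proof.* Put $m(u)=\ell+\sum_kb_ku^k$, so that $m(r)=\mathbb E[\zeta\mid\omega]$. We have $k^2\nu_k=kb_kr^k$ and $r\ge1/2$. It therefore suffices to prove $m(r)\le T(\lambda)+\sum_kb_kw_k$ for weights satisfying

$$w_k\le2\lambda kr^{k-1}\quad(k\ge1),\qquad w_k\le2hkr^{k-1}\quad(k>M).\tag{C.4}$$

*Case $\lambda\le1$.* Expanding the traces gives

$$(1-u)(1+m(u))=N(u)-N_{C_\omega}(u).$$

Differentiate, and use $N_{C_\omega}'\le0$ from Lemma 1, to get

$$1+m(u)\le-N'(u)+(1-u)m'(u).$$

Take $u=1-\lambda\in[0,r]$ and add $m(r)-m(u)$ to both sides. The required inequality follows with

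$$w_k=\lambda ku^{k-1}+r^k-u^k.$$

The first bound in (C.4) holds because $r^k-u^k\le(r-u)kr^{k-1}$ and $r-u\le\lambda$. For $k>M$, the function $v\mapsto v(1-v)^{k-1}$ decreases on $[1/k,1]$, which contains $[h,\lambda]$. Hence $\lambda u^{k-1}\le hr^{k-1}$. Also $r^k\le hkr^{k-1}$, because $hk\ge1$. These give the second bound.

*Case $\lambda>1$.* The path $\omega$ contains at least $\ell$ distinct agents other than agent $1$. Each such agent $v$ is either counted by $T(\lambda)$ or satisfies $\lambda c_{vv}\ge1$. Thus $\ell\le T(\lambda)+\lambda b_1$. Take $w_1=\lambda+r$ and $w_k=r^k$ for $k\ge2$. These satisfy (C.4), since $M\ge1/h\ge2$. $\square$

## C.3 One Budget for All Time Scales

For $j\ge1$, set $h_j=2^{-j}$ and $r_j=1-h_j$. Set $M_1=1$, and $M_j=2^{j+8}$ for $j\ge2$. For the walk of Section C.2 with $h=h_j$, define

$$V_j(\omega)=M_j^{-2}\sum_{k\le M_j}k^2\nu_k.$$

**Lemma 4.** *There are numbers $q_j\ge1$ with $\sum_{j\ge1}(q_j-1)\le33H$ such that, for every $j$ and every starting point $x$,*

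$$\mathbb P_x\big(V_j\ge2^{-20}/q_j\big)\ge1/32.$$

*Proof.* Take $q_1=1/c_{22}\le H$, and note that $V_1=b_1/2$. If $c_{11}\ge1/2$, then $b_1\ge1/2$ always. Otherwise $\omega$ contains an agent other than $1$ with probability at least $1/8$. Indeed, this is certain if $x\ne1$, and if $x=1$ it holds on the event $\{\zeta=1,X_1\ne1\}$. Whenever it holds, $b_1\ge c_{22}$. This proves the probability bound for $j=1$.

For $j\ge2$, let $\beta_j$ be the Lebesgue measure of $\{\lambda:T(\lambda)>2^{j-3}\}$. By (C.2),

$$\sum_{j\ge2}2^j\beta_j=\int_0^\infty\sum_{j\ge2:\;2^j<8T(\lambda)}2^j\,d\lambda\le16\int_0^\infty T\le32H.$$

The interval $[h_j,\,h_j+\beta_j+4^{-j}]$ is longer than $\beta_j$, so it contains a point $\lambda_j$ with $T(\lambda_j)\le1/(8h_j)$. Put $q_j=\lambda_j/h_j$. Then $0\le q_j-1\le2^j\beta_j+2^{-j}$, and the bound on the sum follows.

Fix $j\ge2$, drop the index, and define

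$$Y=h\,\mathbb E[\zeta\mid\omega]-\frac18-4h^2\sum_{k>M}k^2\nu_k.$$

Since $hM=2^8$, Lemma 3 gives

$$Y\le4h\lambda M^2V=2^{18}qV.$$

By Lemma 2 and the inequality $(\sum_kkZ_k)^3\ge\sum_kk^3Z_k$,

$$\sum_{k>M}k^2\nu_k\le\frac1M\sum_kk^3\nu_k\le\frac1M\mathbb E[\zeta^3\mid\omega].$$

Now (C.3) and $r\ge3/4$ give

$$\mathbb EY\ge\frac34-\frac18-\frac{24}{256}>\frac12,\qquad\mathbb EY_+^2\le h^2\mathbb E\zeta^2\le2.$$

By Cauchy–Schwarz, $\frac12\le\frac14+\sqrt{2\,\mathbb P(Y>1/4)}$. Hence $\mathbb P(Y>1/4)\ge1/32$, and on this event $V\ge2^{-20}/q$. $\square$

## C.4 Frequency Bands

We use a standard dyadic partition of frequencies together with the Carlson–Beurling inequality. In the form needed here, it says that a $C^1$ periodic scalar function $f$ supported in $|\theta|\le\pi/M$, with $M\ge1$, satisfies

$$\|f\|_W\le3\big(\|f\|_\infty+\|f'\|_\infty/M\big).\tag{C.5}$$

To verify it, apply Cauchy–Schwarz with weights $1+t^2/M^2$ and then Parseval's identity. This bounds $\|f\|_W^2$ by $(1+\pi M)M^{-1}(\|f\|_\infty^2+\|f'\|_\infty^2/M^2)$.

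Fix a smooth even function $\Phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $\Phi_0=\Phi_1=1$, and $\Phi_j(\theta)=\Phi(M_j\theta)$ for $j\ge2$. For $j\ge1$, define

$$\chi_j=\Phi_j-\Phi_{j+1},\qquad g_j=(z-r_j)\Phi_{j-1}.$$

Then $\sum_j\chi_j(\theta)=1$ for $\theta\ne0$, and $\Phi_{j-1}\chi_j=\chi_j$. The function $\chi_j$ is supported where $2^{-11}\le M_j|\theta|\le\pi$. Its derivative of order $l\le2$ is bounded by $KM_j^l$. Also $|g_j|\le Kh_j$ and $|g_j'|\le K$. Applying (C.5), with $M=M_{j-1}$ for $g_j$ when $j\ge2$, gives

$$\|\Phi_j\|_W+\|\chi_j\|_W\le K,\qquad\sum_t|t|\,|\widehat\chi_j(t)|=\|\chi_j'\|_W\le KM_j,\qquad\|g_j\|_W\le Kh_j.\tag{C.6}$$

**Lemma 5.** *Let $\xi=\ell+\sum_kkZ_k$, where $\ell$ is an integer and the $Z_k$ are independent Poisson variables with summable means $\nu_k$. Put $V=M_j^{-2}\sum_{k\le M_j}k^2\nu_k$. Then*

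$$\|\chi_j\,\mathbb Ez^\xi\|_W\le Ke^{-\alpha V}.$$

*Proof.* Write $M=M_j$ and $d=\lfloor\sum_{k\le M}k\nu_k\rfloor$, and set

$$\psi(\theta)=\exp\Big(\sum_{k\le M}\nu_k(e^{\mathrm ik\theta}-1)-\mathrm id\theta\Big).$$

The function $\mathbb Ez^\xi$ is the product of $\psi$, a power of $z$ and a probability generating function. The last two factors have $W$-norm one, so it suffices to bound $\|\chi_j\psi\|_W$.

On the support of $\chi_j$, every $k\le M$ has $|k\theta|\le\pi$, so $1-\cos k\theta\ge2k^2\theta^2/\pi^2$. Since $M|\theta|\ge2^{-11}$ there, we get $|\psi|\le e^{-2\alpha V}$ with $\alpha=2^{-22}/\pi^2$. On the same set,

$$|\psi'|\le|\psi|\Big(1+\sum_{k\le M}k\nu_k|e^{\mathrm ik\theta}-1|\Big)\le|\psi|\,(1+\pi MV).$$

Now (C.5) gives $\|\chi_j\psi\|_W\le K(1+V)e^{-2\alpha V}\le Ke^{-\alpha V}$. $\square$

**Lemma 6.** *For every $j\ge1$, $\ \|\chi_jG\|_W\le Kq_j/h_j$.*

*Proof.* Drop the index $j$. Since $\chi$ vanishes near $z=1$, the functions $\chi(\theta)G(uz)$ converge uniformly to $\chi G$ as $u\uparrow1$. The Fourier coefficients of $\chi G$ are therefore

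$$F_t=\sum_{k\ge0}\widehat\chi(t-k)C^k.$$

We claim that

$$\|F_t\|\le\sum_{|a|\ge|t|/2}|\widehat\chi(a)|+Ke^{-\alpha h|t|/q}.\tag{C.7}$$

For $t<0$ this follows from $\|C^k\|=1$.

For $t\ge0$, put $m=\lfloor ht/8\rfloor$. Let $\zeta_1,\dots,\zeta_m$ be independent copies of $\zeta$, independent of $X$, and let $\tau$ be their sum. Split the series at $\tau$ and take expectations:

$$F_t=\sum_{k\ge0}\widehat\chi(t-k)\,\mathbb P(\tau>k)\,C^k+\sum_{l\ge0}\mathbb E\big[\widehat\chi(t-l-\tau)C^\tau\big]C^l.\tag{C.8}$$

By (C.3), $\mathbb P(\tau>t/2)\le2^me^{-ht/4}\le e^{-ht/8}$. Separating $k\le t/2$ from $k>t/2$, we see that the first sum in (C.8) has norm at most

$$\sum_{a\ge t/2}|\widehat\chi(a)|+Ke^{-ht/8}.$$

For the second sum, cut $(X_0,\dots,X_\tau)$ into consecutive pieces of durations $\zeta_1,\dots,\zeta_m$. Let $\Omega=(\omega^1,\dots,\omega^m)$ be their loop erasures. Then $\Omega$ determines the endpoints of every piece, and in particular $X_\tau$. Right multiplication by $C^l$ does not increase the $\ell^1$ norm of a row. So row $x$ of the second sum has $\ell^1$ norm at most

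$$\begin{aligned}\sum_{a\in\mathbb Z}\sum_y\big|\mathbb E_x[\widehat\chi(a-\tau);X_\tau=y]\big|&\le\mathbb E_x\sum_{a\in\mathbb Z}\big|\mathbb E[\widehat\chi(a-\tau)\mid\Omega]\big|\\&=\mathbb E_x\big\|\chi\,\mathbb E[z^\tau\mid\Omega]\big\|_W.\end{aligned}$$

By the Markov property, the joint probability of the loop erasures and the durations factors over the pieces. Given $\Omega$, the durations are thus independent, with the laws in Lemma 2. Their Poisson means add, so Lemma 5 bounds the last expression by

$$K\,\mathbb E_x\exp\Big(-\alpha\sum_{i=1}^mV(\omega^i)\Big).$$

By Lemma 4, every starting point $y$ satisfies

$$\mathbb E_ye^{-\alpha V}\le1-\tfrac1{32}\big(1-e^{-2^{-20}\alpha/q}\big)\le e^{-\alpha'/q}$$

for an absolute constant $\alpha'>0$. Conditioning on the pieces one at a time bounds the second sum in (C.8) by $Ke^{-\alpha'm/q}$. Since $m\ge ht/8-1$ and $q\ge1$, this proves (C.7).

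Finally, sum (C.7) over $t$, using (C.6) and $M\le2^8/h$:

$$\|\chi G\|_W\le\sum_a(4|a|+1)|\widehat\chi(a)|+Kq/h\le Kq/h.\qquad\square$$

## C.5 Summing the Bands

*Proof of Theorem 1.* Put $a_j=h_j\|R'(r_j)\|$. Since $R(r_j)$ is stochastic, (C.1) gives $a_j\le2/r_j\le4$. For $u\in[r_j,r_{j+1}]$,

$$G(r_j)=G(u)\big(I-(u-r_j)CG(r_j)\big),$$

and the last factor has norm at most $3/2$. All these matrices commute, so (C.1) gives $\|R'(r_j)\|\le\frac94\|R'(u)\|$. The interval has length $h_j/2$, and Lemma 1 yields $\sum_ja_j\le9n$. Together with Lemma 4, this gives

$$\sum_ja_jq_j\le\sum_ja_j+4\sum_j(q_j-1)\le9n+132H\le150H.\tag{C.9}$$

The resolvent identity gives

$$R(z)-R(r)=-(z-r)(I-C)G(r)G(z)=R'(r)\big[(z-r)I+(z-r)^2CG(z)\big].$$

Take $r=r_j$ and multiply by $\chi_j$. Since $g_j=z-r_j$ on the support of $\chi_j$,

$$\chi_j\,(R-R(r_j))=R'(r_j)\big[g_j\chi_jI+g_j^2\,C\,\chi_jG\big].$$

By (C.6) and Lemma 6,

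$$\|\chi_j\,(R-R(r_j))\|_W\le Ka_jq_j.\tag{C.10}$$

For $\theta\ne0$, summation by parts gives the following identity, in which only finitely many terms are nonzero:

$$R(z)=R(r_1)+\sum_{j\ge2}\Phi_j\big(R(r_j)-R(r_{j-1})\big)+\sum_{j\ge1}\chi_j\big(R(z)-R(r_j)\big).$$

The first term has norm one. By (C.6) and Lemma 1, the $W$-norms in the first series sum to at most $Kn$. By (C.9) and (C.10), those in the second series sum to at most $KH$. Both series therefore converge uniformly, and the identity extends to $\theta=0$ by continuity. Since $n\le2H$,

$$L(C)=\|R\|_W\le1+Kn+KH\le KH.\qquad\square$$
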